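# Universally optimal designs for quantization and weak covering of cubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbb Z_n$ be a design of $n$ distinct points in $[-1,1]^d$, and let $C_d(\mathbb Z_n,r)$ be the fraction of the cube within Euclidean distance $r$ of it. We call $\mathbb Z_n$ universally optimal if it maximizes this fraction among $n$-point designs for every $r>0$. Equivalently, it is an optimal quantizer of the uniform distribution for every continuous non-decreasing loss. We find all such designs. For $d\ge2$ they are the centre of the cube ($n=1$) and the four points $(\pm\frac12,\pm\frac12)$ of the square. Every other design in dimension $d\geq 2$ fails to be even locally optimal at some radius. The exceptional case solves, for every radius, the problem of covering as much of a square as possible by four equal discs.

## 1 Introduction

### 1.1 Main notation

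- $\|X\|$, $X\cdot Y$, $e_1,\dots,e_d$: the Euclidean norm, scalar product and standard basis;
- $t_+=\max\{t,0\}$;
- $\mathcal B_d(Z,r)$: the closed ball with centre $Z$ and radius $r$;
- $\mathbb Z_n$: a design, meaning a set of $n$ distinct points of $[-1,1]^d$;
- $\varrho(X,\mathbb Z_n)=\min_{Z\in\mathbb Z_n}\|X-Z\|$;
- $V(Z)=\{X\in[-1,1]^d:\|X-Z\|=\varrho(X,\mathbb Z_n)\}$: the Voronoi cell of $Z\in\mathbb Z_n$;
- $C_d(\mathbb Z_n,r)=\mathbb P\{\varrho(X,\mathbb Z_n)\le r\}$, for $X$ uniform on $[-1,1]^d$;
- $r_{1-\gamma}(\mathbb Z_n)$: the least $r$ with $C_d(\mathbb Z_n,r)=1-\gamma$.

### 1.2 Main problem of interest

Noonan and Zhigljavsky [1] assess a design by its quantization error $\theta(\mathbb Z_n)=\mathbb E\varrho^2(X,\mathbb Z_n)$ and by its weak covering radii $r_{1-\gamma}(\mathbb Z_n)$. They observe in [1, Sect. 1.3] that a design with the best coverage at all radii would also be the best quantizer. In [1, Sect. 4.3] they compare particular designs numerically over the whole range of radii. We ask for which $d$ and $n$ a design that is best at all radii exists.

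**Definition 1.** The design $\mathbb Z_n$ is *universally optimal* if $C_d(\mathbb Z_n,r)\ge C_d(\mathbb Z_n',r)$ for all $n$-point designs $\mathbb Z_n'$ and all $r>0$. It is *locally universally optimal* if, for each $r>0$, this inequality holds for all $\mathbb Z_n'$ in a neighbourhood of $\mathbb Z_n$, which may depend on $r$.

Projection onto the cube does not increase distances to points of the cube. The competitors $\mathbb Z_n'$ may therefore be taken anywhere in $\mathbb R^d$.

### 1.3 Relation to quantization and to earlier work

For a continuous non-decreasing loss $f$,
$$\mathbb E f(\varrho(X,\mathbb Z_n))=f(0)+\int_0^\infty\big(1-C_d(\mathbb Z_n,r)\big)\,df(r).\tag{1}$$
Hence a design is universally optimal if and only if it minimizes (1) for all such $f$. For recent constructions of efficient designs in the cube with $f(r)=r^s$, see [2].

The name is borrowed from Cohn and Kumar [3], who study pair potentials on spheres. For pair potentials, the configurations on the two-dimensional sphere that are in equilibrium under every force law were listed by Leech [4]. Coverage is not a pair energy, and these results do not apply to it.

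Two results on coverage are closer. By the moment theorem of L. Fejes Tóth [5], hexagonal patterns in the plane are asymptotically optimal for all losses at once. For finite $n$, Connelly asked how $n$ equal discs should be placed to cover the largest part of a bigger disc, and Szalkai [6] settled the case $n=3$. For four discs in a square, the extreme cases of packing and complete covering are classical. We know of no earlier solution for the radii in between.

### 1.4 The designs of the main interest

**Design $\mathbb G_{m,d}$:** *the centres of the $m^d$ cubes of side $2/m$ that tile $[-1,1]^d$.*

Thus $\mathbb G_{1,d}=\{0\}$, and $\mathbb G_{2,d}$ is the full factorial design $\mathbb D_n^{(0)}$ of [1]. The main design of [1], $\mathbb D_{n,\delta}$, consists of the $2^{d-1}$ points $(\pm\delta,\dots,\pm\delta)$ with an even number of minus signs.

### 1.5 Structure of the rest of the paper and the main results

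In Section 2 we show that, for $d\ge2$, a locally universally optimal design must be one of the grids $\mathbb G_{m,d}$. The key statement is Theorem 1.

Section 3 deals with the grids. Theorem 2 excludes those with $(m-1)(d-1)>1$, and Theorem 3 shows that $\mathbb G_{2,2}$ is universally optimal.

The main result is Theorem 4 in Section 4: *the universally optimal designs are exactly the grids $\mathbb G_{m,d}$ with $(m-1)(d-1)\le1$.*

Three technical proofs are placed in Appendices A–C. The only numerical work is a few evaluations of elementary functions.

## 2 Voronoi cells of locally universally optimal designs

### 2.1 The balance law

**Definition 2.** A design is *balanced* if, for each of its points $Z$,
$$\int_{V(Z)}(X-Z)\,e^{t\|X-Z\|^2}dX=0\quad\text{for all }t\ge0.\tag{2}$$

For a single body, this is the balance law of Magnanini and Sakaguchi [7]; see also [8]. Taking $t=0$ shows that $Z$ is the centroid of $V(Z)$. In particular, $Z$ is interior to the cube.

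**Lemma 1.** *For $d\ge2$, a locally universally optimal design is balanced.*

**Proof.** Fix $r$ and a design point $Z$. Let $W$ be the part of the cube not covered by the balls around the other points. The boundary of $W$ meets the sphere $\Sigma=\partial\mathcal B_d(Z,r)$ in a set of zero surface measure. So $\mathrm{vol}(W\cap\mathcal B_d(\cdot,r))$ is differentiable at $Z$, with gradient $r^{-1}\int_{W\cap\Sigma}(X-Z)\,d\sigma$. This gradient must vanish. Up to a null set, $W\cap\Sigma=V(Z)\cap\Sigma$. Integrating over $r$ with the weight $re^{tr^2}$ gives (2). $\Box$

Let $F$ be a facet of $V(Z)$, with outer unit normal $\nu_F$, and let $a_F$ be the distance from $Z$ to its hyperplane. Put
$$\mu_F(\rho)=\mathrm{vol}_{d-1}\big(F\cap\mathcal B_d(Z+a_F\nu_F,\rho)\big).$$
The next lemma says that facets at different distances cannot compensate each other.

**Lemma 2.** *If $d\ge2$ and (2) holds, then for all $a>0$ and $\rho>0$,*
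$$\sum_{F:\,a_F=a}\mu_F(\rho)\,\nu_F=0.\tag{3}$$

The proof is in Appendix A.

### 2.2 Contacts

For a balanced design, let $a>0$ be its *packing radius*: the largest number for which the balls $\mathcal B_d(Z,a)$ lie in the cube and have disjoint interiors. Then $\mathcal B_d(Z,a)\subset V(Z)$, and $a<1$ if and only if $n\ge2$.

A point where one of these balls touches another is an *inner contact*. A point where it touches the boundary of the cube is a *wall contact*. Let $N(Z)$ be the set of unit vectors $\nu$ such that $Z+a\nu$ is a contact. These are exactly the normals of the facets of $V(Z)$ with $a_F=a$, which we call *contact facets*. Each contact lies in the relative interior of its facet, because the inscribed ball allows only one supporting hyperplane there.

**Lemma 3.** *Let the design be balanced, $d\ge2$ and $-e_1\in N(Z)$. In coordinates $(s,y)\in\mathbb R\times\mathbb R^{d-1}$ centred at $Z$,*
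$$V(Z)=\{(s,y):\ y\in P,\ -a\le s\le g(y)\}.\tag{4}$$
*Here $P$ is a polytope containing $\mathcal B_{d-1}(0,a)$, and the graph of $g$ is a union of contact facets. If also $e_1\in N(Z)$, then $g\equiv a$.*

*Throughout this statement, $-e_1$ is assumed to correspond to a wall contact.*

**Proof.** No design point has a smaller first coordinate than $Z$. Hence every facet, except the one on the wall $x_1=-1$, has $\nu_F\cdot e_1\ge0$. This gives (4), where $P$ is the projection of $V(Z)$ and so contains $\mathcal B_{d-1}(0,a)$.

The vectors $\mathrm{vol}_{d-1}(F)\nu_F$ sum to zero over all facets. By (3) with large $\rho$, they also sum to zero over the contact facets. So they sum to zero over the remaining facets, which must therefore all have $\nu_F\cdot e_1=0$.

If $e_1\in N(Z)$, then $|g|\le a$. The centroid condition $\int_P(g^2-a^2)\,dy=0$ now forces $g\equiv a$. $\Box$

**Proposition 1.** *Let the design be balanced and $d\ge2$. For every design point $Z$, the vectors of $N(Z)$ sum to zero, and $\nu\cdot\nu'\le0$ for distinct $\nu,\nu'\in N(Z)$.*

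The first assertion concerns a single polytope and is known, see [8, Sect. 4]. The second uses the whole design.

**Proof.** The first assertion is (3) with small $\rho$. For a contact facet $F$, define
$$s_F=\mathrm{vol}_{d-1}\mathcal B_{d-1}(0,a)-\mu_F(a)\ge0.$$
By (3) and the first assertion, $\sum_Fs_F\nu_F=0$, where the sum is over the contact facets of any one cell. By Lemma 3 and the symmetries of the cube, $s_F=0$ at every wall contact.

An inner contact facet is shared by the cells of $Z$ and $Z+2a\nu_F$, and $s_F$ is the same for both. Therefore
$$0=\sum_Z Z\cdot\sum_Fs_F\nu_F=-2a\sum_{\text{inner contacts}}s_F.$$
So every $s_F$ vanishes. That is, every contact facet contains the $(d-1)$-dimensional ball of radius $a$ around its contact.

Let $\nu,\nu'\in N(Z)$ make an angle $\phi\in(0,\pi)$. Write $\nu'=\nu\cos\phi+v\sin\phi$ with a unit vector $v\perp\nu$. Since $Z+a\nu+av\in V(Z)$, we have $\cos\phi+\sin\phi\le1$. Hence $\phi\ge\pi/2$. $\Box$

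### 2.3 Rigidity

We use the language of rigidity of packings, see [9]. A *flex* is a family of vectors $u_Z\in\mathbb R^d$, $Z\in\mathbb Z_n$, such that
$$(u_Z-u_{Z+2a\nu})\cdot\nu=0\ \text{ at each inner contact }Z+a\nu,\qquad u_Z\cdot\nu=0\ \text{ at each wall contact }Z+a\nu.\tag{5}$$
The design is *rigid* if every flex vanishes at all $Z$ with $N(Z)\ne\emptyset$. In a rigid design each non-empty $N(Z)$ spans $\mathbb R^d$, since otherwise some flex would move $Z$ alone.

**Lemma 4.** *For $d\ge2$ and $n\ge2$, a locally universally optimal design is rigid.*

**Proof.** Take $r$ slightly larger than $a$. The balls of radius $r$ overlap in one small lens at each inner contact and leave the cube in one small cap at each wall contact. These lenses and caps are pairwise disjoint. The covered volume is $n\,\mathrm{vol}\,\mathcal B_d(0,r)$ minus their total volume, and this remains true for nearby designs.

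Move each $Z$ to $Z+\varepsilon u_Z$, where $(u_Z)$ is a flex. The caps keep their volumes. The distance between touching neighbours $Z,Z'$ becomes $(4a^2+\varepsilon^2\|u_Z-u_{Z'}\|^2)^{1/2}$, so their lens shrinks unless $u_Z=u_{Z'}$. By local optimality, every flex is constant on each connected component of the graph of inner contacts.

Suppose $N(Z)\ne\emptyset$. Its vectors sum to zero, and the ball cannot touch two opposite walls since $a<1$. So $Z$ has an inner contact, and no flex can move $Z$ alone. Thus $N(Z)$ spans $\mathbb R^d$ and, for each $j$, contains a vector with negative $j$-th coordinate.

Apply this to a point of the component of $Z$ with the smallest $j$-th coordinate. That vector must then belong to a wall contact, so it equals $-e_j$. By (5), the $j$-th coordinate of any flex vanishes on the component. This holds for every $j$. $\Box$

### 2.4 Reduction to grids

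**Theorem 1.** *A balanced and rigid design with $n\ge2$ points in $[-1,1]^d$ equals $\mathbb G_{m,d}$ for some $m\ge2$.*

**Proof.** We use induction on $d$. For $d=1$ each point is the midpoint of its cell, so adjacent cells have equal lengths. Let $d\ge2$.

*Step 1: some ball has a wall contact and a contact directly opposite to it.* Let $\Gamma$ be the set of points with $N(Z)\neq\emptyset$. Let $E$ and $E_0$ be the numbers of inner and wall contacts. The $E+E_0$ equations (5), in $d|\Gamma|$ unknowns, have only the zero solution. By Proposition 1 their left-hand sides sum to zero identically. Hence $E+E_0>d|\Gamma|$.

If $w(Z)$ is the number of wall contacts of $Z$, then $\sum_{Z\in\Gamma}(|N(Z)|+w(Z))=2E+2E_0$. So some $Z$ satisfies
$$|N(Z)|+w(Z)>2d.\tag{6}$$

Join two vectors of $N(Z)$ when they are not orthogonal, and call the connected components *blocks*. Different blocks are orthogonal, so each block sums to zero. Within a block, for any real numbers $c_\nu$,
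$$\Big\|\sum c_\nu\nu\Big\|^2=\sum_{\{\nu,\nu'\}}(-\nu\cdot\nu')(c_\nu-c_{\nu'})^2.$$
By Proposition 1 this vanishes only when $c_\nu$ is constant. A block of $q$ vectors therefore spans $q-1$ dimensions.

These dimensions add up to at most $d$. By (6), some block with $q$ vectors, $w$ of them belonging to wall contacts, has $q+w>2(q-1)$. Thus $w\ge q-1$. The $w$ wall normals are orthonormal, and the block consists of unit vectors with zero sum. This is possible only for $w=1$ and $q=2$.

*Step 2: the cells along one wall are prisms.* Let $\mathcal L$ be the set of design points with first coordinate $-1+a$ and with $e_1\in N(Z)$. By Step 1 and a symmetry of the cube, we may assume $\mathcal L\ne\emptyset$. By Lemma 3, the cell of $Z\in\mathcal L$ is a prism $[-1,-1+2a]\times P_Z$.

Let $G$ be a facet of $P_Z$ not lying in the boundary of $[-1,1]^{d-1}$. The side of the prism over $G$ is also a facet of another cell $V(Z')$. The point $Z'$ is the mirror image of $Z$ in that side, so it too has first coordinate $-1+a$.

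Apply Lemma 3 to $Z'$, in coordinates centred at $Z'$. There $G$ spans a flat $\{y:v\cdot y=a'\}$ with $\|v\|=1$ and $a'\ge a$, and $g=a$ on $G$. Hence some contact facet in the graph of $g$ has a hyperplane containing $\{s=a,\ v\cdot y=a'\}$. Its normal is $(\cos\phi,\,v\sin\phi)$, where
$$|\phi|<\pi/2,\qquad a\cos\phi+a'\sin\phi=a.$$
The equation gives $\phi=0$ or $\tan(\phi/2)=a'/a\ge1$. Only $\phi=0$ is admissible, so $Z'\in\mathcal L$.

Thus each facet of a base $P_Z$, $Z\in\mathcal L$, either lies in the boundary of $[-1,1]^{d-1}$ or is shared with another such base. It follows that the bases tile $[-1,1]^{d-1}$.

*Step 3: the prisms are cubes.* The projection $\mathcal L'$ of $\mathcal L$ is a design in $[-1,1]^{d-1}$ with Voronoi cells $P_Z$. It is balanced, because the integral (2) over a prism factorizes.

For $Z\in\mathcal L$ the set $N(Z)$ spans $\mathbb R^d$, and its vectors other than $\pm e_1$ are orthogonal to $e_1$. So $\mathcal L'$ has the same packing radius $a<1$, and it has at least two points. A flex of $\mathcal L'$, given zero first coordinates and extended by zero outside $\mathcal L$, is a flex of the original design. Hence $\mathcal L'$ is rigid. By induction, $\mathcal L'=\mathbb G_{m,d-1}$ and $a=1/m$.

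*Step 4: the remaining layers.* Suppose that the cubes in the first $j<m$ layers of the grid are the Voronoi cells of their centres. Reflection in their top facets shows that each centre $Z$ in layer $j+1$ is a design point. So $N(Z)$ contains $-e_1,\pm e_2,\dots,\pm e_d$. By Proposition 1 it also contains $e_1$.

The convex set $V(Z)$ therefore lies in the grid cube around $Z$ and contains its bottom facet. It has the form (4) with $P=[-a,a]^{d-1}$ and $|g|\le a$. The centroid condition again gives $g\equiv a$. Induction on $j$ completes the proof. $\Box$

## 3 Coverage by the grids $\mathbb G_{m,d}$

### 3.1 Sliding the rows

Split $\mathbb G_{m,d}$ into rows parallel to $e_1$, and colour the rows as on a $(d-1)$-dimensional chessboard. Let $\mathbb G_{m,d}^\varepsilon$ be obtained by shifting the black rows by $\varepsilon e_1$ and the white rows by $-\varepsilon e_1$.

**Theorem 2.** *Let $m,d\ge2$ and*
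$$\frac1{m(m-1)}<r^2<\frac d{m^2}.\tag{7}$$
*Then $C_d(\mathbb G^\varepsilon_{m,d},r)>C_d(\mathbb G_{m,d},r)$ for all sufficiently small $\varepsilon>0$.*

The proof is in Appendix B. The interval (7) is non-empty exactly when $(m-1)(d-1)>1$.

### 3.2 Four points in a square

**Theorem 3.** *The design $\mathbb G_{2,2}$ is universally optimal. In particular, for $1/2\le r\le1/\sqrt2$,*
$$\max_{\mathbb Z_4}C_2(\mathbb Z_4,r)=\sqrt{4r^2-1}+r^2\Big(\pi-4\arccos\frac1{2r}\Big).$$

For $r\le1/2$ the discs around $\mathbb G_{2,2}$ form a packing, and for $r\ge1/\sqrt2$ they cover the square. For the remaining $r$, rescale so that the discs have radius 1. The square becomes $K=[-2a,2a]^2$ and the grid becomes $(\pm a,\pm a)$, where $a=1/(2r)=\cos\alpha$ and $0<\alpha<\pi/4$. Put
$$h=\sin\alpha,\qquad \eta=a-h,\qquad b=a+h,\qquad \beta=\frac\pi2-2\alpha,$$
$$k(s)=\sqrt{(1-s^2)_+},\qquad c(s)=2\int_s^\infty k(t)\,dt.$$
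For $s\ge0$, $c(s)$ is the area cut from the unit disc by a line at distance $s$ from its centre. It is convex and non-increasing on $[0,\infty)$. Since $c(a)=\alpha-ah$, the grid covers the area
$$4\pi-16c(a)=16ah+8\beta.\tag{8}$$

We bound each disc separately on a test set. This set consists of the frame $T=K\setminus[-b,b]^2$ and the central square $S=[-\eta,\eta]^2$. Define
$$M(Z)=\mathrm{area}\big(\mathcal B_2(Z,1)\cap(T\cup S)\big).$$

**Lemma 5.** *Let $Z\in K$. If $\mathcal B_2(Z,1)$ meets the boundary of $K$, or if $\alpha\ge0.3$, then $M(Z)\le2\beta$.*

The proof is in Appendix C.

**Proof of Theorem 3.** Among the quadruples $Z_1,\dots,Z_4\in K$ that maximize the covered area, choose one in which as many discs $B_i=\mathcal B_2(Z_i,1)$ as possible meet $\partial K$.

The set $K\setminus(T\cup S)$ has area $4b^2-4\eta^2=16ah$. So the covered area is at most $16ah+\sum_iM(Z_i)$. By (8) and Lemma 5 we are done, unless $\alpha<0.3$ and some disc, say $B_4$, lies in the interior of $K$. We show that this cannot happen.

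Suppose $Z_4$ is outside the convex hull of $Z_1,Z_2,Z_3$. Choose $v$ with $v\cdot Z_i<v\cdot Z_4$ for $i\le3$, and move $B_4$ in the direction $v$ to the first position $B_4'$ that touches $\partial K$. Reflection in the bisector of the two centres maps $B_4\setminus B_4'$ onto $B_4'\setminus B_4$. It also takes each point of $B_4\setminus B_4'$ farther from $Z_1,Z_2,Z_3$. So the covered area does not decrease, which contradicts our choice.

Hence $Z_4=\sum_{i\le3}p_iZ_i$ is a convex combination, and
$$\sum_{i\le3}p_i\big(\|Z_i-Z_4\|^2-\|Z_i\|^2\big)=-\|Z_4\|^2\le0.$$
Choose $i\le 3$ with $\|Z_i-Z_4\|\le\|Z_i\|$, and let $t$ be the larger absolute value of the coordinates of $Z_i$. The lens $B_i\cap B_4\subset K$ has area at least $2c(t/\sqrt2)$, and $B_i\setminus K$ has area at least $c(2-t)$. By convexity, the covered area falls short of $4\pi$ by at least
$$\sqrt2\,c(t/\sqrt2)+c(2-t)\ge(1+\sqrt2)\,c\Big(\frac2{1+\sqrt2}\Big)>0.31.$$
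For the grid the shortfall is $16c(a)<4.8-8\sin0.6<0.29$. This contradicts maximality. $\Box$

## 4 The universally optimal designs

**Theorem 4.** *A design in $[-1,1]^d$ is universally optimal if and only if it is a grid $\mathbb G_{m,d}$ with $(m-1)(d-1)\le1$. For $d\ge2$ these are $\{0\}$ and, when $d=2$, the four points $(\pm\frac12,\pm\frac12)$. For $d\ge2$ there are no other locally universally optimal designs.*

**Proof.** For $d=1$ we have $C_1(\mathbb Z_n,r)\le\min\{1,nr\}$. The grid attains this bound for all $r$, and no other design attains it at $r=1/n$.

Let $d\ge2$. Replacing one coordinate of the centre of a ball by zero does not decrease the covered length on any segment of the cube parallel to that axis. So $\{0\}$ is universally optimal. So is $\mathbb G_{2,2}$, by Theorem 3.

Conversely, a locally universally optimal design is balanced by Lemma 1. If $n=1$, it is therefore $\{0\}$. If $n\ge2$, it is a grid by Lemma 4 and Theorem 1, and $(m-1)(d-1)\le1$ by Theorem 2. $\Box$

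**Corollary 1.** *For $d=2$, $n=4$ and any continuous strictly increasing $f$, the unique minimizer of (1) is $\mathbb G_{2,2}$. In particular, $\min\theta(\mathbb Z_4)=1/6$.*

**Proof.** By (1) and Theorem 3, any minimizer has the same coverage as $\mathbb G_{2,2}$ at all radii. It is then universally optimal, and Theorem 4 applies. $\Box$

**Corollary 2.** *Let $d,n\ge2$ and $(d,n)\ne(2,4)$. For every design $\mathbb Z_n$ there is a $\gamma\in(0,1)$ such that $r_{1-\gamma}(\mathbb Z_n)$ can be decreased by arbitrarily small displacements of the points.*

**Proof.** Take $r$ at which $\mathbb Z_n$ is not a local maximizer, and set $1-\gamma=C_d(\mathbb Z_n,r)$. Coverage is continuous in $r$ and strictly increasing until it reaches 1. So $r_{1-\gamma}(\mathbb Z_n)=r$, and any design with larger coverage at $r$ has a smaller $r_{1-\gamma}$. $\Box$

We close with three remarks.

1. In [1] the best $\delta$ for $\mathbb D_{n,\delta}$ is found numerically to depend on $\gamma$. By Corollary 2, no other choice of $2^{d-1}$ points, $d\ge2$, is best for all $\gamma$ either.

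2. For $d=3,4$ the design $\mathbb D_n^{(0)}$ gives an optimal complete covering, of radius $\sqrt d/2$. Indeed, the vertices and the centre of the cube are $2^d+1$ points at mutual distances at least $\sqrt d$. Yet by Theorem 2 this design is not even locally optimal for any $r\in(1/\sqrt2,\sqrt d/2)$.

3. Grids with different numbers of levels in different coordinates are also balanced. We do not know whether there are further balanced designs.

## Appendix A: Proof of Lemma 2

For a $p$-dimensional polytope $P\subset\mathbb R^p$ and $x>0$, put
$$J_P(x)=\int_{xP}e^{\|y\|^2}dy=x^p\int_Pe^{x^2\|y\|^2}dy,$$
with $J_P=1$ if $p=0$. We regard a facet as a polytope in its own hyperplane, with the origin at the foot of the perpendicular. Take $Z$ as the origin. The divergence theorem turns (2) into
$$\sum_F e^{a_F^2x^2}J_F(x)\,\nu_F=0\qquad(x>0).\tag{9}$$

For words $w$ whose letters are positive numbers, define
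$$I_\emptyset=1,\qquad I_{bw}(x)=\int_0^xe^{bs^2}I_w(s)\,ds.$$
If the facets $G$ of $P$ lie at signed distances $b_G$ from the origin, then $J_P'=\sum_Gb_Ge^{b_G^2x^2}J_G$. Terms with $b_G=0$ drop out. By induction on the dimension, each $J_P$ is a linear combination of the $I_w$ with constant coefficients.

Let $\mathcal K$ be the field of quotients of finite sums $\sum_sp_s(x)e^{sx^2}$, with real $s$ and polynomials $p_s$, regarded as germs at $+\infty$. We claim that the $I_w$ are linearly independent over $\mathcal K$. The argument follows the known criterion for iterated integrals, see [10].

First, no $q\in\mathcal K$ satisfies $q'=\sum_bc_be^{bx^2}$, where the sum is finite, all $b>0$, and the constants $c_b$ are not all zero. Indeed, write $q=R(x)e^{sx^2}(1+\epsilon(x))$, where $R\ne0$ is rational and $\epsilon,\epsilon'=O(e^{-\delta x^2})$ for some $\delta>0$. Comparing leading terms shows that $s$ is the largest $b$ with $c_b\ne0$, and that $R'+2sxR=c_s$. A pole of $R$ would give a pole of the left-hand side. A non-zero polynomial $R$ would give a polynomial of positive degree. Both are impossible.

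Now suppose there is a non-trivial relation $\sum_wq_wI_w=0$ with $q_w\in\mathcal K$. Fix its finite alphabet, and order words by length and then lexicographically. Choose a relation over this alphabet whose largest word $w_0$ is least, and normalize it so that $q_{w_0}=1$. Clearly $w_0\neq\emptyset$. Differentiation gives a relation involving only smaller words, so all its coefficients vanish:
$$q_w'+\sum_be^{bx^2}q_{bw}=0\quad\text{for all }w.$$
Hence $q_w$ is constant whenever $w$ has the length of $w_0$. Taking for $w$ the word $w_0$ without its first letter contradicts the previous paragraph. This proves the claim.

Expand (9) in the $I_w$. The coefficient of each $I_w$ vanishes, and distinct functions $e^{a^2x^2}$ are linearly independent. Therefore $\sum_{F:\,a_F=a}J_F(x)\nu_F=0$ for each $a$. Expanding in powers of $x$ gives
$$\int_0^\infty\rho^{2j}\,d\Big(\sum_{F:\,a_F=a}\mu_F(\rho)\nu_F\Big)=0,\qquad j=0,1,\dots$$
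The measure has compact support, so it is zero by the Weierstrass theorem. This is (3). $\Box$

## Appendix B: Proof of Theorem 2

Put $a=1/m$ and $h=\sqrt{r^2-a^2}$. Then (7) reads $a^2/(m-1)<h^2<(d-1)a^2$. Let $\sigma(\rho)$ be the surface measure of $\{y\in[-a,a]^{d-1}:\|y\|=\rho\}$, understood as the counting measure if $d=2$. The function $\sigma$ is positive and continuous at $h$.

The rows correspond to the $m^{d-1}$ cubes of side $2a$ that tile $[-1,1]^{d-1}$. We compare the covered lengths on each segment $[-1,1]\times\{y\}$. The balls of the nearest row cut $m$ chords of half-length $k_1=k_1(y)\ge0$ from its line. Before the shift, these chords contain the whole covered part of the segment.

*Loss.* The shift reduces the length covered by the nearest row by at most $(\varepsilon-|k_1-a|)_+$. We have $k_1=a$ at distance $\rho=h$ from the row, where $|dk_1/d\rho|=h/a$. So the total loss of volume is at most
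$$m^{d-1}\sigma(h)\,\frac ah\,\varepsilon^2(1+o(1)).\tag{10}$$

*Gain.* Let $k_2\le k_1$ be the half-length for an adjacent row, which moves in the opposite direction. If $k_2>\varepsilon$ and $k_1<a-\varepsilon$, this row covers an additional length $m(2\varepsilon-k_1+k_2)_+$ of the segment.

The tiling of $[-1,1]^{d-1}$ has $(d-1)(m-1)m^{d-2}$ interior facets. Parametrize one of them by $y'\in(-a,a)^{d-2}$, and put $\kappa(y')=\sqrt{(h^2-\|y'\|^2)_+}$. Let $\Omega$ be the set where $0<\kappa<a$. For $d=2$ it is a single point, of measure one. At distance $\varepsilon t$ from $y'\in\Omega$, on either side of the facet,
$$k_1-k_2=2a\varepsilon t/\kappa+o(\varepsilon).$$
Assign each $y$ to the nearest facet of its cube and apply Fatou's lemma. Since $\int_0^\infty(2-2at/\kappa)_+dt=\kappa/a$, the total gain is at least
$$\frac{2(d-1)(m-1)m^{d-1}}a\int_\Omega\kappa\,dy'\ \varepsilon^2(1+o(1)).\tag{11}$$

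To evaluate the integral, integrate $y_1^2$ over the part of the sphere $\|y\|=h$ inside $[-a,a]^{d-1}$. By symmetry the result is $h^2\sigma(h)/(d-1)$. Writing this surface as the two graphs $y_1=\pm\kappa(y')$ gives $2h\int_\Omega\kappa\,dy'$. Hence $2(d-1)\int_\Omega\kappa\,dy'=h\sigma(h)$.

By (10) and (11), the covered volume increases by at least
$$m^{d-1}\sigma(h)\Big(\frac{(m-1)h}a-\frac ah+o(1)\Big)\varepsilon^2,$$
which is positive for small $\varepsilon$. $\Box$

## Appendix C: Proof of Lemma 5

We keep the notation of Section 3.2 and write $Z=(x,y)$. By symmetry we may take $x,y\ge0$. Since $b>1$, the disc can meet $T$ only in its top and right strips. All derivatives below are taken almost everywhere. Put
$$\xi=2a-1,\qquad\omega=\max\{\xi,k(\eta)\},\qquad x_*=b-\omega,\qquad\tau=c(\omega).$$
The disc meets $\partial K$ if and only if $\max\{x,y\}\ge\xi$. We have
$$\eta<\xi<a,\qquad0<x_*\le\xi,\qquad\beta=2\arcsin(\eta/\sqrt2)\ge\sqrt2\,\eta.$$
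The function $k$ is concave on $[-1,1]$, with $k(h)=a$ and $k(a)=h$. Hence
$$k(s)\ge b-s\quad\text{for }h\le s\le a.\tag{12}$$
Also, $|k'|\le1$ on $[0,1/\sqrt2]$ and $|k'|\ge1$ on $[1/\sqrt2,1)$.

We start with three inequalities in one variable.

**Lemma 6.** *Let $\Psi=\beta+2h\eta-2\int_0^\eta k(s)\,ds$. Then $\tau+\eta\le\beta$ and $\tau\le\Psi$. If $\alpha\ge0.3$, then also $\tau+2\eta^2\le\beta$.*

**Proof.** Since $b=\sqrt{2-\eta^2}$, we can write $\Psi=2\int_0^\eta(\sqrt{2-s^2}-s-k(s))\,ds$. We use two bounds:
$$\tau\le\tau_1:=c(k(\eta))=2\int_0^\eta\frac{s^2}{k(s)}\,ds,\qquad\tau\le c(2a-1)\le\tau_2:=2\sqrt2\,c(a).$$
The last inequality follows from $k(2s-1)\le\sqrt2\,k(s)$ on $[0,1]$. At $\alpha=\pi/8$, to four decimals,
$$\eta=0.5412,\qquad\tau_1=0.1168,\qquad\tau_2=0.1107,\qquad\Psi=0.1727.$$

Let $\alpha\ge\pi/8$. As functions of $\eta$, $\tau_1$ is convex and
$$\Psi-\tau_1=2\int_0^\eta\big(\sqrt{2-s^2}-s-1/k(s)\big)\,ds$$
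is concave. Both vanish at $\eta=0$. So $\tau_1\le0.22\eta$ and $\tau_1\le\Psi$. Moreover, $\tau_1+\max\{\eta,2\eta^2\}\le1.31\eta\le\beta$.

Let $\alpha\le\pi/8$. Then $\tau_2<0.111<0.22\eta$, which gives the first inequality. Next,
$$\frac1{h^2}\frac{d}{d\alpha}(\Psi-\tau_2)=2(\cot\alpha+1)\big(\sqrt{2\cot\alpha}-2\big)-4\sqrt2$$
decreases in $\alpha$. So $\Psi-\tau_2$ attains its minimum over $[0,\pi/8]$ at an endpoint. It is zero at $0$ and positive at $\pi/8$, which gives the second inequality. Finally,
$$\beta-2\eta^2-\tau_2=\frac\pi2-2-(2+2\sqrt2)\alpha+(2+\sqrt2)\sin2\alpha$$
is concave in $\alpha$ and exceeds $0.04$ at both $\alpha=0.3$ and $\alpha=\pi/8$. $\Box$

**Proof of Lemma 5.** The disc centred at $(a,a)$ meets each of the two strips of $T$ in area $2\int_h^ak=\beta$. Its part lying in both strips is congruent to its part in $S$. Thus $M(a,a)=2\beta$.

Throughout, $\ell_+$ and $\ell_-$ denote the lengths of the parts of the right and left sides of $S$ inside the disc.

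**Case (a): $x,y\ge\xi$.** We first move the centre to the diagonal. The boundary of the quadrant $(-\infty,p]\times(-\infty,q]$ meets $\mathcal B_2(0,1)$ in length
$$L(p,q)=\big(k(q)+\min\{p,k(q)\}\big)_++\big(k(p)+\min\{q,k(p)\}\big)_+.$$
The area of our disc in $T$ is $\int_b^{2a}L(s-x,s-y)\,ds$, and both arguments lie in $[-1,1]$. Put $\lambda(t)=L(t,t)/2$. This function is at most $\sqrt2$ and is non-decreasing for $t\le1/\sqrt2$. We claim that
$$L(p,q)\le2\lambda\big((p+q)/2\big)\quad\text{on }[-1,1]^2.\tag{13}$$
If both brackets in $L$ are non-negative, (13) follows from concavity and symmetry. If both are negative, it is trivial. Otherwise we may assume $p<-k(q)$ and $q>k(p)$. Then $L(p,q)=2k(p)=L(p,k(p))$, and (13) follows from the first case and the monotonicity of $\lambda$, since $(p+q)/2\le1/2$.

The area of the disc in $S$ is symmetric in $(x,y)$, and log-concave by the Brunn–Minkowski inequality. With (13), this gives $M(x,y)\le M(a+u,a+u)$, where $a+u=(x+y)/2$ and $u\ge a-1$. On the diagonal,
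$$\frac12\frac d{du}M(a+u,a+u)=\lambda(h-u)-\lambda(a-u)-\ell_++\ell_-,\tag{14}$$
with $\ell_+=\min\{2\eta,(k(h+u)-h-u)_+\}$. We consider three ranges of $u$.

*(i) $u=-t$ with $0<t\le1-a$.* Here $t<h$ and $\lambda(a+t)=2k(a+t)$. If $h+t\ge1/\sqrt2$, then
$$\lambda(h+t)-\lambda(a+t)=2k(h+t)-2k(a+t)\ge2\eta\ge\ell_+.$$
If $h+t<1/\sqrt2$, then
$$\lambda(h+t)-\ell_+\ge2h+k(h+t)-k(h-t)\ge2h-2t\ge2k(a+t).$$
In both cases (14) is non-negative.

*(ii) $0<u<1/\sqrt2-h$.* Here $\ell_-=0$ and $\lambda(h-u)-\ell_+=2h+\Delta$, where
$$\Delta=k(h-u)-k(h+u)=\frac{4hu}{k(h-u)+k(h+u)}\le2\sqrt2\,hu\le\min\{2u,\eta\}.$$
The last step uses $\eta=(1-2h^2)/b\ge\sqrt2\,(1/\sqrt2-h)(1/\sqrt2+h)$. Since $u\le\eta$, (12) gives $k(a-u)\ge h+u$. Hence $\lambda(a-u)\ge2h+\min\{2u,\eta\}$, and (14) is non-positive.

*(iii) $u\ge1/\sqrt2-h$.* The disc misses the interior of $S$, so $M(a+u,a+u)\le2\sqrt2\,\eta\le2\beta$.

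Thus $M\le2\beta$ in Case (a).

**Case (b): $x\le x_*$ and $y\ge\xi$.** The disc meets the right strip of $T$ in area at most $c(b-x)\le\tau$. Hence $M(x,y)\le\tau+A(y)$, where $A(y)$ is the area of the disc centred at $(0,y)$ inside
$$\big(\mathbb R\times[b,2a]\big)\cup\big([-\eta,\eta]\times(-\infty,\eta]\big).$$
We have
$$\tfrac12A'(y)=k(b-y)-k(2a-y)-\min\{\eta,k(y-\eta)\}.$$
By concavity, $k(b-y)-k(2a-y)$ decreases on $[\xi,2a]$, and it equals $\eta$ at $y=a$. So $A'\ge0$ for $y\le a$.

Let $a\le y\le\eta+\max\{a,k(\eta)\}$. If $k(y-\eta)\ge\eta$, then $A'\le0$. If not, then $y\le a+\eta$, so $y-\eta$ and $2a-y$ lie in $[h,a]$ and have sum $b$. By (12), $k(y-\eta)+k(2a-y)\ge b>1$, and again $A'\le0$.

For larger $y$ we have $y-\eta\ge\omega$, so $A(y)\le2\eta+c(y-\eta)\le2\eta+\tau$. Finally,
$$A(a)=\beta+\int_{-\eta}^\eta(k(s)-h)\,ds=2\beta-\Psi.$$
By Lemma 6, $M\le\max\{2\beta-\Psi+\tau,\ 2\eta+2\tau\}\le2\beta$.

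**Case (c): $x,y\le x_*$ and $\alpha\ge0.3$.** Here $M\le2\tau+4\eta^2\le2\beta$, by Lemma 6.

**Case (d): $x_*\le x\le\xi$, with any $y\in[0,2a]$.** We show that
$$M(x,y)\le\max\{M(x_*,y),\,M(\xi,y)\}.\tag{15}$$
In this range $\partial M/\partial x=\ell-\ell_++\ell_-$, where $\ell$ is the length of the part of the right side of $[-b,b]^2$ inside the disc. With $\kappa=k(b-x)$ and $\kappa_+=k(\eta-x)$,
$$\ell=\big(\kappa+\min\{\kappa,b-y\}\big)_+,\qquad\ell_+=\big(\min\{\kappa_+,\eta+y\}+\min\{\kappa_+,\eta-y\}\big)_+.$$
Since $x\le a$, we have $b-x\ge|\eta-x|$, and so $\kappa\le\kappa_+$.

Suppose $\omega=k(\eta)$. Then $\kappa\ge\eta$, and
$$\kappa_+^2-\kappa^2=4h(a-x)\le4h(\kappa+h).$$
So $\kappa_+\le\kappa+2h$. Therefore $2\kappa\ge2\eta$ and $\kappa+b-y\ge\kappa_++\eta-y$. This gives $\ell\ge\ell_+$, so $M$ is non-decreasing in $x$ and (15) holds.

Suppose $\omega=\xi$. Then $x\ge1-\eta$ and $\ell_-=0$. The length $\ell$ is non-decreasing in $x$, and $\partial M/\partial x\le0$ while $\ell=0$. Where $\ell>0$, the derivatives in $x$ satisfy $\kappa'\ge|\kappa_+'|$. Also, $\kappa_+<\eta-y$ implies $\kappa<b-y$. The formulas for $\ell$ and $\ell_+$ then show that $\ell-\ell_+$ is non-decreasing there. So $\partial M/\partial x$ can change sign only from negative to positive, and (15) holds again.

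It remains to combine the cases. If the disc meets $\partial K$, we may assume $y\ge\xi$, and Cases (a), (b) and (d) cover all $x$. If $\alpha\ge0.3$ and $x,y<\xi$, apply (15) in $x$ and then, by symmetry, in $y$. This leads either to a disc that meets $\partial K$ or to Case (c). $\Box$

## References

1. J. Noonan and A. Zhigljavsky. Efficient quantization and weak covering of high dimensional cubes. arXiv:2005.07938.
2. L. Pronzato and A. Zhigljavsky. Sparse designs via quantization of the uniform measure on high-dimensional hypercubes. arXiv:2611.24507.
3. H. Cohn and A. Kumar. Universally optimal distribution of points on spheres. *J. Amer. Math. Soc.*, 20:99–148, 2007.
4. J. Leech. Equilibrium of sets of particles on a sphere. *Math. Gazette*, 41:81–90, 1957.
5. L. Fejes Tóth. *Lagerungen in der Ebene, auf der Kugel und im Raum*. Springer, 1953.
6. B. Szalkai. Optimal cover of a disk with three smaller congruent disks. *Adv. Geom.*, 16, 2016. doi:10.1515/advgeom-2016-0018.
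7. R. Magnanini and S. Sakaguchi. The spatial critical points not moving along the heat flow. *J. Anal. Math.*, 71:237–261, 1997.
8. S. Sakata. Stationary radial centers and characterization of convex polyhedrons. arXiv:1603.08324.
9. R. Connelly. Rigidity of packings. *European J. Combin.*, 29:1862–1871, 2008.
10. M. Deneufchâtel, G. H. E. Duchamp, V. Hoang Ngoc Minh and A. I. Solomon. Independence of hyperlogarithms over function fields via algebraic combinatorics. In *Algebraic Informatics*, Lecture Notes in Comput. Sci. 6742. Springer, 2011.
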